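# Exact minimization of spatial regret under persistent disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regret compares a distributed controller with an oracle that communicates over a richer graph. For disturbances of bounded energy, its minimization is known to be a convex program. For disturbances of bounded amplitude, synthesis has so far relied on an upper bound. We solve this second case for stable linear networked plants: for every graph and every well-posed oracle, minimizing spatial regret is equivalent to an infinite linear program. The earlier upper bound fixes one variable of this program, and can increase the regret by an arbitrarily large factor. We also characterize the well-posed oracles for both disturbance classes. Under a gain bound on the Youla parameter, which loses nothing under standard rank conditions, a finite linear program of memory and radius $r$ returns a controller within $O(1/r)$ of the optimum on every graph. This rate is optimal for finite impulse response parameters. Unless P = NP, the resulting running time cannot be made polynomial in the number of correct digits, and no comparable algorithm exists for $\ell_q$ signals with rational $q\ge1$, $q\ne2$.

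## I. Introduction

Controllers for large networks act on local and delayed measurements. When they communicate over the coupling graph of the plant, the achievable closed loops form an affine set [4], [5], and any convex performance criterion gives a convex design problem. The choice of criterion then determines which disturbances receive the design effort.

Martinelli, Martin, Ferrari-Trecate and Furieri [1], [2] proposed *spatial regret*, the worst-case excess cost of a controller over an oracle with additional links. Their main synthesis theorem [1, Th. 2] reformulates its minimization exactly as an infinite convex program when signals are measured in $\ell_2$. They also show that norm-optimal oracles make the metric nonnegative [1, Th. 1]. Gupta et al. [3] extended this sufficient condition to arbitrary controller classes and developed a data-driven design, again in $\ell_2$.

Persistent disturbances call for the $\ell_\infty$ norm. The regret is then the supremum of a difference of two peak values, and [1] regards its computation as intractable. That work minimizes the $\mathcal L_1$ distance to the oracle instead, and lists better bounds among its open directions.

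***Contributions:*** We extend the exact reformulation to $\ell_\infty$ and determine how well it can be approximated. Plants are stable and controllers are linear and time-invariant throughout.

1. For $\ell_2$ and $\ell_\infty$ signals, we give a necessary and sufficient condition for an oracle to be well-posed (Theorem 1).
2. For $\ell_\infty$ signals and well-posed oracles, we prove that regret minimization is exactly a linear program (LP) (Theorem 2). The method of [1] can lose an unbounded factor against it (Proposition 2).
3. Under a gain bound, we derive finite LPs with explicit two-sided error bounds of order $1/r$ (Theorem 3). No condition on the growth of the graph is needed, and the order is sharp (Proposition 3).
4. We show that deciding whether zero regret is achievable is NP-hard, and that $q=2$ and $q=\infty$ are the only exponents, among rational $q\geq1$ and $\infty$, for which efficient approximation is possible unless P = NP (Theorem 4).

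The regret-optimal designs of [6], [7] use quadratic costs. For pointwise bounded disturbances, [7] gives a finite-horizon relaxation. Linear programming for the peak gain itself goes back to Dahleh and Pearson [8]. Convergent finite approximations were developed in [9], [10] and, for structured controllers, in [11]. Our gain bound is borrowed from the scaled-$Q$ method of [10]. We are not aware of a worst-case convergence rate for these schemes. Truncation bounds for networked LQR [12], [13] concern quadratic costs and restrict the growth of graph neighborhoods.

Our tools are classical. Lemma 1 rests on the extension property of $\ell_\infty$ [14], and is an infinite-dimensional relative of the Farkas-type test for polyhedral inclusion [15]. The taper in Section III-B is a Fejér mean in space and time. The encoding of truth assignments by prime periods comes from [16], [17].

***Paper organization:*** Section II states the problem and Section III presents the main results. Section IV works out two examples in closed form. Section V concludes, and the Appendix contains the remaining proofs.

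***Notation:*** We write $\zeta=\mathrm z^{-1}$ for the unit delay, and extend signals by zero to negative times. The set $\mathcal A$ consists of the possibly noncausal systems $\mathbf X$ with real impulse response $(X_t)_{t\in\mathbb Z}$ and finite $\mathcal L_1$ norm

$$\|\mathbf X\|:=\max_a\sum_b\sum_{t\in\mathbb Z}|X_t(a,b)|,$$

where $a,b$ index scalar channels. This norm is the gain of $\mathbf X$ on $\ell_\infty$, so it is submultiplicative. Every real rational matrix without poles on the unit circle belongs to $\mathcal A$. The gain on $\ell_q$ is denoted by $\|\mathbf X\|_{(q)}$. FIR stands for finite impulse response.

## II. Problem Formulation

Let $\mathcal G$ be a directed graph on $N$ nodes, and consider the plant

$$\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad x_0=0,$$

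with transfer matrices $\mathbf P_{ij}=C_i(\mathrm zI-A)^{-1}B_j+D_{ij}$. Each scalar channel belongs to one node, and a node need not carry signals of every type. We adopt the standing assumption of [1].

**Assumption 1.** The matrix $A$ is Schur stable, and $B_2,D_{12},D_{22}$ are block-diagonal. In the other matrices, block $(i,j)$ vanishes unless $j=i$ or $(j,i)$ is an edge of $\mathcal G$.

Let $l(j,i)\in\{0,1,\dots,\infty\}$ be the length of a shortest path from $j$ to $i$. Following [5] and [1, Sec. II and Prop. 1], we parameterize the stabilizing distributed controllers as $\mathbf K=\mathbf Q(I+\mathbf P_{22}\mathbf Q)^{-1}$, with the inverse assumed proper and with $\mathbf Q$ in

$$\mathcal S(\mathcal G):=\{\mathbf Q\in\mathcal{RH}_\infty:\ Q_t^{[i,j]}=0\text{ whenever }t<l(j,i)\}.$$

We abbreviate this set by $\mathcal S$. The closed loop from $w$ to $z$ is

$$\mathbf F(\mathbf Q)=\mathbf P_{11}+\mathbf P_{12}\mathbf Q\mathbf P_{21}.$$

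An *oracle* is a fixed $\hat{\mathbf Q}\in\mathcal S(\hat{\mathcal G})$ for a supergraph $\hat{\mathcal G}$ of $\mathcal G$. Its closed loop is $\hat{\mathbf F}=\mathbf F(\hat{\mathbf Q})$.

Put $J_\infty(z)=\|z\|_\infty$, and $J_q(z)=\|z\|_q^q$ for $1\le q<\infty$. The spatial regret is

$$\operatorname{SpReg}_q(\mathbf Q):=\sup_{\|w\|_q=1}\big[J_q(\mathbf F(\mathbf Q)w)-J_q(\hat{\mathbf F}w)\big],$$

and the design problem is

$$\gamma_q^\star:=\inf_{\mathbf Q\in\mathcal S}\operatorname{SpReg}_q(\mathbf Q).\tag{1}$$

**Definition 1** ([1]). The oracle is *well-posed* for the exponent $q$ if $\gamma_q^\star\ge0$.

For $q=2$, the reformulation in [1] follows from the identity [1, Lemma 1]

$$\operatorname{SpReg}_2(\mathbf Q)=\max_\omega\lambda_{\max}\big(\mathbf F^*\mathbf F-\hat{\mathbf F}^*\hat{\mathbf F}\big)(e^{j\omega}),\qquad \mathbf F=\mathbf F(\mathbf Q).\tag{2}$$

For $q=\infty$, [1, Prop. 2] replaces (1) by the upper bound

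$$\inf_{\mathbf Q\in\mathcal S}\|\mathbf F(\mathbf Q)-\hat{\mathbf F}\|.\tag{3}$$

It is convenient to work with

$$\mathcal R(\mathbf Q):=\sup_{\|w\|_\infty\le1}\big[\|\mathbf F(\mathbf Q)w\|_\infty-\|\hat{\mathbf F}w\|_\infty\big].$$

By homogeneity, $\mathcal R=\max\{0,\operatorname{SpReg}_\infty\}$. Thus $\mathcal R$ is the spatial regret whenever the oracle is well-posed.

## III. Main Results

We begin by identifying the oracles that are not well-posed.

**Theorem 1.** *Let Assumption 1 hold and let $q\in\{2,\infty\}$. The oracle fails to be well-posed if and only if both of the following hold:*

1. *$\hat{\mathbf F}(e^{j\omega})$ has full column rank for every $\omega$;*
2. *$\mathbf F(\mathbf Q)=\boldsymbol\Lambda\hat{\mathbf F}$ for some $\mathbf Q\in\mathcal S$ and some $\boldsymbol\Lambda\in\mathcal A$ with $\|\boldsymbol\Lambda\|_{(q)}<1$.*

The proof is in Appendix B. It treats one closed loop at a time, so it applies to any class of stabilizing controllers.

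Under conditions 1 and 2, $\mathbf F(\mathbf Q)$ has strictly smaller $\mathcal H_2$ and $\mathcal H_\infty$ norms than $\hat{\mathbf F}$ if $q=2$, and strictly smaller $\mathcal L_1$ norm if $q=\infty$. This recovers [1, Th. 1] and [3, Lemma 2]. Optimality of the oracle is not necessary, however. For example, every oracle is well-posed when $w$ has more channels than $z$.

### A. Convex reformulation of (1) with $q=\infty$

The following lemma plays the role of (2). The system $\mathbf H$ is needed only for Corollary 1, and is zero elsewhere.

**Lemma 1.** *Let $\mathbf F,\mathbf G,\mathbf H\in\mathcal A$ have compatible dimensions. Then*

$$\sup_{\|w\|_\infty\le1,\ v}\big[\|\mathbf Fw\|_\infty-\|\mathbf Gw+\mathbf Hv\|_\infty\big]=\min_{\substack{\boldsymbol\Lambda\in\mathcal A,\ \|\boldsymbol\Lambda\|\le1\\ \boldsymbol\Lambda\mathbf H=0}}\|\mathbf F-\boldsymbol\Lambda\mathbf G\|,\tag{4}$$

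*and the minimum is attained. The supremum is the same whether $w,v$ range over bounded signals on $t\geq 0$ or over finitely supported signals.*

The proof is in Appendix A. The multiplier $\boldsymbol\Lambda$ acts on the oracle's closed loop, which is fixed. Hence it never multiplies $\mathbf Q$, and the residual

$$\mathbf E(\mathbf Q,\boldsymbol\Lambda):=\mathbf P_{11}+\mathbf P_{12}\mathbf Q\mathbf P_{21}-\boldsymbol\Lambda\hat{\mathbf F}$$

is jointly affine in its arguments.

**Theorem 2.** *Let Assumption 1 hold and let the oracle be well-posed for $q=\infty$, for instance because it is $\mathcal L_1$-optimal on $\hat{\mathcal G}$. Then problem (1) with $q=\infty$ is equivalent to the linear program*

$$\begin{aligned}\inf_{\lambda,\mathbf Q,\boldsymbol\Lambda,\nu,\theta}\quad&\lambda\\ \text{s.t.}\quad&\mathbf Q\in\mathcal S,\\ &-\nu_{abt}\le E_t(\mathbf Q,\boldsymbol\Lambda)(a,b)\le\nu_{abt},&&\textstyle\sum_{b,t}\nu_{abt}\le\lambda,\\ &-\theta_{act}\le\Lambda_t(a,c)\le\theta_{act},&&\textstyle\sum_{c,t}\theta_{act}\le1,\end{aligned}\tag{5}$$

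*where $a,c$ range over the channels of $z$, $b$ over those of $w$, and $t$ over $\mathbb Z$. More precisely, for each $\mathbf Q\in\mathcal S$, the least feasible $\lambda$ equals $\operatorname{SpReg}_\infty(\mathbf Q)$. For an arbitrary oracle it equals $\mathcal R(\mathbf Q)$.*

*Proof.* Slack variables $\nu,\theta$ exist exactly when $\|\mathbf E(\mathbf Q,\boldsymbol\Lambda)\|\le\lambda$ and $\|\boldsymbol\Lambda\|\le1$. Lemma 1 with $\mathbf G=\hat{\mathbf F}$ and $\mathbf H=0$ gives

$$\mathcal R(\mathbf Q)=\min_{\|\boldsymbol\Lambda\|\le1}\|\mathbf E(\mathbf Q,\boldsymbol\Lambda)\|.\tag{6}$$

For a well-posed oracle, $\mathcal R=\operatorname{SpReg}_\infty$ on $\mathcal S$. ∎

**Remark 1.** Problem (3) is (5) with $\boldsymbol\Lambda=I$. A free multiplier lets the controller compare each of its outputs with any signed average of the oracle's outputs, taken over channels and times. The multiplier is only a certificate and is never implemented. It must be allowed to be noncausal: for $\mathbf F=\zeta$ and $\hat{\mathbf F}=\zeta^2$ the regret is zero, while every causal $\boldsymbol\Lambda$ leaves a residual of norm at least one.

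The same program covers oracles with foresight. Let $\mathbf H$ collect some columns of $\mathbf P_{12}$, and let the oracle add to those inputs a bounded correction $v$ chosen with full knowledge of $w$. Its cost is $\inf_v\|\hat{\mathbf F}w+\mathbf Hv\|_\infty$, and the best correction need not be linear in $w$.

**Corollary 1.** *Under Assumption 1, minimizing the worst-case excess cost over this oracle for $\|w\|_\infty\le1$ is equivalent to (5) with the additional linear constraint $\boldsymbol\Lambda\mathbf H=0$.*

This is immediate from (4). The choice $\mathbf H=\mathbf P_{12}$ gives the peak-norm version of regret against a clairvoyant controller [6].

### B. Finite-dimensional approximation

For $\kappa>0$, define

$$\gamma(\kappa):=\inf\{\mathcal R(\mathbf Q):\mathbf Q\in\mathcal S,\ \|\mathbf Q\|\le\kappa\}.$$

Every element of $\mathcal S$ has finite norm, so $\gamma(\kappa)$ decreases to $\inf_{\mathcal S}\mathcal R$ as $\kappa\to\infty$. Under the usual rank conditions, the limit is reached at an explicit $\kappa$.

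**Assumption 2.** For every $\omega$, $\mathbf P_{12}(e^{j\omega})$ has full column rank and $\mathbf P_{21}(e^{j\omega})$ has full row rank.

**Proposition 1.** *Under Assumptions 1 and 2, there are $\mathbf U,\mathbf V\in\mathcal A$ with $\mathbf U\mathbf P_{12}=I$ and $\mathbf P_{21}\mathbf V=I$. For any such pair, $\gamma(\kappa)=\inf_{\mathcal S}\mathcal R$ whenever*

$$\kappa\ge\|\mathbf U\|\,\|\mathbf V\|\,\big(2\|\mathbf P_{11}\|+\|\hat{\mathbf F}\|\big).$$

*Proof.* The pointwise pseudoinverses of $\mathbf P_{12}$ and $\mathbf P_{21}$ are real rational and have no poles on the unit circle, so they belong to $\mathcal A$. It suffices to consider $\mathbf Q$ with $\mathcal R(\mathbf Q)\le\mathcal R(0)\le\|\mathbf P_{11}\|$. For these, $\|\mathbf F(\mathbf Q)\|\le\|\hat{\mathbf F}\|+\|\mathbf P_{11}\|$. The identity $\mathbf Q=\mathbf U(\mathbf F(\mathbf Q)-\mathbf P_{11})\mathbf V$ then gives $\|\mathbf Q\|\le\kappa$. ∎

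We now truncate (5) in time and space. Fix a finite pseudometric $d$ on the nodes, and extend it to channels through their nodes. If $\mathcal G$ is weakly connected, one can take the hop distance with edge directions ignored. The choice $d\equiv0$ truncates in time only. Define the *range* of an impulse response entry and the *moment* of a system by

$$\rho(a,b,t):=\max\{d(a,b),|t|\},\qquad \mu(\mathbf X):=\max_a\sum_{b,t}\rho(a,b,t)\,|X_t(a,b)|.$$

Stable rational systems have finite moment. Our error constant is

$$C:=\mu(\mathbf P_{11})+\mu(\hat{\mathbf F})+\kappa\big(\mu(\mathbf P_{12})\|\mathbf P_{21}\|+\|\mathbf P_{12}\|\,\mu(\mathbf P_{21})\big).\tag{7}$$

For an integer $r\ge1$, let $\mathbf X^\circ$ be $\mathbf X$ with all entries of range greater than $r$ set to zero. Let $\mathbf E^\circ$ be the residual formed from $\mathbf P_{11}^\circ,\mathbf P_{12}^\circ,\mathbf P_{21}^\circ,\hat{\mathbf F}^\circ$. Consider

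$$\begin{aligned}\lambda_r:=\min_{\mathbf Q,\boldsymbol\Lambda}\quad&\|\mathbf E^\circ(\mathbf Q,\boldsymbol\Lambda)\|\\ \text{s.t.}\quad&\mathbf Q\in\mathcal S,\quad\|\mathbf Q\|\le\kappa,\quad\|\boldsymbol\Lambda\|\le1,\\ &\text{entries of }\mathbf Q\text{ and }\boldsymbol\Lambda\text{ of range}\ge r\text{ are zero}.\end{aligned}\tag{8}$$

The residual vanishes beyond range $3r$. With slack variables as in (5), problem (8) is therefore a finite LP. It is feasible and bounded below, so it has a minimizer.

Cutting off an optimal pair abruptly can create a large residual at the cut. We use a gradual cutoff instead. Let $\mathcal T\mathbf X$ be obtained by multiplying $X_t(a,b)$ by $\varphi(\rho(a,b,t))$, where $\varphi(s)=\max\{0,1-s/r\}$.

**Lemma 2.** *For $\mathbf X,\mathbf Y\in\mathcal A$, we have $\|\mathcal T\mathbf X\|\le\|\mathbf X\|$ and $\|\mathcal T\mathbf Y-\mathbf Y\|\le\mu(\mathbf Y)/r$. Whenever the products are defined,*

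$$\|\mathcal T(\mathbf Y\mathbf X)-\mathbf Y\,\mathcal T\mathbf X\|\le\frac{\mu(\mathbf Y)\|\mathbf X\|}{r},\qquad\|\mathcal T(\mathbf X\mathbf Y)-(\mathcal T\mathbf X)\mathbf Y\|\le\frac{\|\mathbf X\|\,\mu(\mathbf Y)}{r}.$$

The proof is in Appendix C. No decay of $\mathbf X$ is required, which matters because we have no moment bound on an optimal controller or multiplier.

**Theorem 3.** *Let Assumption 1 hold. For every oracle, every $\kappa>0$ and every $r\ge1$, any minimizer $(\mathbf Q_r,\boldsymbol\Lambda_r)$ of (8) satisfies*

$$\lambda_r-\frac{2C}{r}\ \le\ \gamma(\kappa)\ \le\ \mathcal R(\mathbf Q_r)\ \le\ \lambda_r+\frac Cr.\tag{9}$$

*In particular, if the oracle is well-posed, Assumption 2 holds, and $\kappa$ is chosen as in Proposition 1, then*

$$\operatorname{SpReg}_\infty(\mathbf Q_r)\le\gamma_\infty^\star+3C/r.$$

*Proof.* We have $\|\mathbf X^\circ\|\le\|\mathbf X\|$ and $\|\mathbf X-\mathbf X^\circ\|\le\mu(\mathbf X)/r$. Replacing the four data systems one at a time gives

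$$\|\mathbf E(\mathbf Q,\boldsymbol\Lambda)-\mathbf E^\circ(\mathbf Q,\boldsymbol\Lambda)\|\le C/r\qquad\text{if }\|\mathbf Q\|\le\kappa,\ \|\boldsymbol\Lambda\|\le1.\tag{10}$$

Together with (6), this proves the last inequality in (9). The middle one holds because $\mathbf Q_r\in\mathcal S$ and $\|\mathbf Q_r\|\le\kappa$.

For the first inequality, take $\mathbf Q\in\mathcal S$ with $\|\mathbf Q\|\le\kappa$, and let $\boldsymbol\Lambda$ attain the minimum in (6). The taper preserves zero entries, does not increase norms, and removes all entries of range at least $r$. Hence $(\mathcal T\mathbf Q,\mathcal T\boldsymbol\Lambda)$ is feasible for (8). Lemma 2 yields

$$\begin{aligned}\|\mathcal T\mathbf P_{11}-\mathbf P_{11}\|&\le\mu(\mathbf P_{11})/r,\\ \|\mathcal T(\mathbf P_{12}\mathbf Q\mathbf P_{21})-\mathbf P_{12}\,\mathcal T(\mathbf Q\mathbf P_{21})\|&\le\kappa\,\mu(\mathbf P_{12})\|\mathbf P_{21}\|/r,\\ \|\mathbf P_{12}\,\mathcal T(\mathbf Q\mathbf P_{21})-\mathbf P_{12}(\mathcal T\mathbf Q)\mathbf P_{21}\|&\le\kappa\,\|\mathbf P_{12}\|\,\mu(\mathbf P_{21})/r,\\ \|\mathcal T(\boldsymbol\Lambda\hat{\mathbf F})-(\mathcal T\boldsymbol\Lambda)\hat{\mathbf F}\|&\le\mu(\hat{\mathbf F})/r.\end{aligned}$$

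The right-hand sides add up to $C/r$. Therefore

$$\|\mathbf E(\mathcal T\mathbf Q,\mathcal T\boldsymbol\Lambda)\|\le\|\mathcal T\mathbf E(\mathbf Q,\boldsymbol\Lambda)\|+C/r\le\mathcal R(\mathbf Q)+C/r.$$

By (10), $\lambda_r\le\mathcal R(\mathbf Q)+2C/r$. Taking the infimum over $\mathbf Q$ proves (9). The final claim follows from (9) and Proposition 1. ∎

**Remark 2.** The number of nodes does not appear in (7). Suppose that each node has a bounded number of channels, and that at most $V$ nodes lie within distance $3r$ of any node. Then (8) has $O(rNV)$ variables and constraints. On any family of bounded-degree networks where $C$ stays bounded for the hop distance, a fixed accuracy thus requires an LP of size linear in $N$. The family may consist of trees or expanders.

**Corollary 2.** *Let Assumption 1 hold. Suppose that $\kappa$ and the state-space matrices of the plant and the oracle are rational numbers, and that a bound $\bar C\ge C$ is given for $d\equiv0$. For any $\varepsilon>0$, one can compute $\gamma(\kappa)$ within $\varepsilon$, and an FIR parameter $\mathbf Q\in\mathcal S$ with $\mathcal R(\mathbf Q)\le\gamma(\kappa)+\varepsilon$, in time polynomial in the input size and $\bar C/\varepsilon$.*

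*Proof.* Take $r=\max\{1,\lceil3\bar C/\varepsilon\rceil\}$. The impulse response coefficients up to time $r$ have bit length polynomial in $r$ and the input size, and so does the LP (8). Linear programs are solvable in polynomial time, and (9) applies. ∎

### C. Limits of computation

Corollary 2 is polynomial in $1/\varepsilon$, and it concerns one exponent. The next theorem shows that both restrictions are inherent, apart from the case $q=2$ treated in [1].

**Theorem 4.** *The following statements hold already for two-node FIR plants with rational data that satisfy Assumption 1, and for oracles that minimize the closed-loop gain on $\ell_q$.*

*(a) For $q=\infty$, deciding whether $\gamma_\infty^\star=0$ is NP-hard. Unless P = NP, no algorithm computes $\gamma_\infty^\star$ within $\varepsilon$ in time polynomial in the input size, $C$ and $\log(1/\varepsilon)$. Both claims remain true under Assumption 2, with $\kappa=2$ and $\gamma(2)=\gamma_\infty^\star$.*

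*(b) Fix a rational $q\in[1,\infty)$ with $q\ne2$. Unless P = NP, no algorithm computes $\gamma_q^\star$ within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even when the data are polynomially bounded integers.*

The proof is in Appendix D. By (a), no algorithm can convert (5) into an exactly equivalent finite LP in polynomial time, unless P = NP.

## IV. Analytical Examples

Both examples have two nodes. The graph $\mathcal G$ contains only the edge $2\to1$, and $\hat{\mathcal G}$ adds $1\to2$. Node 1 receives all disturbances and measures $y=w$. Node 2 has an input and no measurement. Thus an admissible controller applies

$$u^{[1]}=\mathbf Xw,\qquad u^{[2]}=0,$$

whereas the oracle may also apply $u^{[2]}=\zeta\mathbf Yw$, with $\mathbf X,\mathbf Y\in\mathcal{RH}_\infty$. The plants are realized by delay lines at node 1 and the state $x^{[2]}_{t+1}=u^{[2]}_t$, so Assumption 1 holds.

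### A. The cost of using the upper bound

**Proposition 2.** *For every $\delta\in(0,1)$, there is a plant satisfying Assumptions 1 and 2, with a unique $\mathcal L_1$-optimal oracle, such that $\gamma_\infty^\star\le\delta$ while the unique minimizer of (3) has spatial regret $1$.*

*Proof.* Let $w,u^{[1]},u^{[2]}$ be scalar, and give node 1 the output

$$z=\zeta^2\begin{bmatrix}1\\1\\1+\delta\end{bmatrix}w+\zeta^2\begin{bmatrix}1\\-1\\-\delta\end{bmatrix}u^{[1]}+\zeta\begin{bmatrix}0\\-2\\-\delta\end{bmatrix}u^{[2]}.$$

Assumption 2 is clear. Up to the factor $\zeta^2$, the rows of the closed loop are

$$\mathbf R_1=1+\mathbf X,\qquad\mathbf R_2=1-\mathbf X-2\mathbf Y,\qquad\mathbf R_3=1+\delta-\delta\mathbf X-\delta\mathbf Y.$$

They satisfy $\frac\delta2\mathbf R_1-\frac\delta2\mathbf R_2+\mathbf R_3=1+\delta$. Hence $\max_i\|\mathbf R_i\|\ge1$. Equality forces the coefficients at time zero to be $(1,-1,1)$ and all later ones to vanish. The optimal oracle is therefore $\mathbf X=0$, $\mathbf Y=1$, and $\|\hat{\mathbf F}w\|_\infty=\|w\|_\infty$ for all $w$.

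An admissible controller has $\mathbf Y=0$ and regret $\max_i\|\mathbf R_i\|-1$. For $\mathbf X=0$ this is $\delta$. The objective of (3) is

$$\max\{\|\mathbf X\|,\ \|2-\mathbf X\|,\ \delta\|1-\mathbf X\|\}.$$

It is at least $1$, with equality only for $\mathbf X=1$. That controller has $\mathbf R_1=2$ and regret $1$. ∎

### B. Sharpness of the rate

The following family is also used in Appendix D. Let $\mathbf f$ be an FIR column with $\|\mathbf f\|\le1$, let $\mathbf T$ be an FIR matrix, and let $b$ be a vector with entries in $[0,1]$. Node 1 receives a scalar $w$ and a second, unmeasured scalar disturbance $w'$. The outputs are

$$z^{[1]}=\Big(\zeta^2(\mathbf fw+bw'+\mathbf Tu^{[1]})+\zeta u^{[2]},\ \ u^{[1]},\ \ w,\ \ w'\Big),\qquad z^{[2]}=u^{[2]}.\tag{11}$$

Here $\mathbf P_{12}$ contains an identity block and $\mathbf P_{21}=[1\ \ 0]$. Hence Assumption 2 holds, with $\|\mathbf U\|=\|\mathbf V\|=1$.

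Choose the oracle $u^{[1]}=0$, $u^{[2]}=-\zeta\mathbf fw$. Its peak output equals $\|(w,w')\|_\infty$ for every disturbance. It is $\mathcal L_1$-optimal, because $w$ and $w'$ are themselves outputs. Consequently, with $i$ indexing rows,

$$\operatorname{SpReg}_\infty(\mathbf X)=\max\Big\{0,\ \|\mathbf X\|-1,\ \max_i\big(b_i+\|(\mathbf f+\mathbf T\mathbf X)_i\|-1\big)\Big\}.\tag{12}$$

The choice $\mathbf X=0$ has regret at most $1$, and every $\mathbf X$ with $\|\mathbf X\|>2$ does worse. Thus $\gamma(2)=\gamma_\infty^\star$.

**Proposition 3.** *For every $r\ge1$, there is a plant satisfying Assumptions 1 and 2, with an $\mathcal L_1$-optimal oracle, such that $\gamma_\infty^\star=\gamma(2)=0$ and $C\le17$ for $\kappa=2$, while every FIR parameter of order less than $r$ has spatial regret at least $1/(4r)$.*

*Proof.* Put $\eta=1/(2r)$ and $\alpha=1-\eta$. In (11), take the scalar data $\mathbf f=\eta$, $b=1$ and $\mathbf T=-(1-\alpha\zeta)$. The parameter $\mathbf X=\eta/(1-\alpha\zeta)$ has norm one and cancels $\mathbf f$, so its regret is zero by (12).

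Now let $\mathbf X$ be a polynomial in $\zeta$ of degree less than $r$. Then $\mathbf R=\eta-(1-\alpha\zeta)\mathbf X$ has degree at most $r$ and takes the value $\eta$ at $\zeta=1/\alpha$. Hence $\eta\le\alpha^{-r}\|\mathbf R\|$. By (12) and Bernoulli's inequality, the regret is at least

$$\|\mathbf R\|\ge\eta\alpha^r\ge\eta(1-r\eta)=\frac1{4r}.$$

Finally, for the hop distance, $\mu(\mathbf P_{11})\le3$, $\mu(\hat{\mathbf F})=2$, $\mu(\mathbf P_{12})\le6$, $\mu(\mathbf P_{21})=0$ and $\|\mathbf P_{21}\|=1$. So $C\le17$. ∎

For plants with $C\le17$, the worst-case suboptimality of (8) relative to $\gamma(\kappa)$ therefore lies between $1/(4r)$ and $51/r$. The plant attaining the lower bound depends on $r$, and a fixed plant may show faster convergence.

The regret in (12) equals the closed-loop $\mathcal L_1$ norm minus one, and the admissible controllers use only node 1. Hence Proposition 3 and Theorem 4(a) also apply to the classical centralized $\mathcal L_1$ problem.

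## V. Conclusion

For stable networked plants and well-posed oracles, spatial regret under persistent disturbances can be minimized exactly by linear programming. The additional variable is a noncausal contraction applied to the oracle's output, and contractions of the same kind characterize well-posedness. Under a gain bound, finite truncations approach the optimum at the sharp rate $1/r$ on every graph.

Several questions remain. Without Assumption 2, our rate applies to the gain-constrained optimum $\gamma(\kappa)$, and we give no rate for its convergence as $\kappa\to\infty$. We have not determined which individual plants admit geometric convergence. A distributed solver for (8), along the lines of the ADMM scheme in [1], and a numerical study on large networks are also left open.

## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol\Lambda$ be feasible in (4). For bounded $w,v$,

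$$\mathbf Fw=\boldsymbol\Lambda(\mathbf Gw+\mathbf Hv)+(\mathbf F-\boldsymbol\Lambda\mathbf G)w.$$

Taking norms shows that the supremum over bounded signals is at most $\|\mathbf F-\boldsymbol\Lambda\mathbf G\|$.

Let $\gamma$ be the supremum over finitely supported signals on $\mathbb Z$, so that $0\le\gamma\le\|\mathbf F\|$. Such signals can be shifted to nonnegative times. Hence $\gamma$ does not exceed the supremum over bounded signals on $t\ge0$. It remains to find a feasible $\boldsymbol\Lambda$ with $\|\mathbf F-\boldsymbol\Lambda\mathbf G\|\le\gamma$.

By homogeneity, all finitely supported $w,v$ satisfy

$$\|\mathbf Fw\|_\infty\le\|\mathbf Gw+\mathbf Hv\|_\infty+\gamma\|w\|_\infty.\tag{13}$$

Let $c_0$ denote the space of sequences on $\mathbb Z$ that tend to zero in both directions. The pairs $(\mathbf Gw+\mathbf Hv,w)$ form a subspace of $c_0\times c_0$. Fix an output channel $a$, and define on this subspace the linear functional

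$$\psi(\mathbf Gw+\mathbf Hv,w):=(\mathbf Fw)_0(a).$$

It is well defined, since it depends only on the second component. By (13), it is dominated by the seminorm $(z,w)\mapsto\|z\|_\infty+\gamma\|w\|_\infty$. The Hahn–Banach theorem extends it to $c_0\times c_0$ with the same domination.

The functionals $\psi(\cdot,0)$ and $\psi(0,\cdot)$ have norms at most $1$ and $\gamma$. Since the dual of $c_0$ is $\ell_1$, we can write

$$\psi(z,w)=\sum_{c,t}\Lambda_t(a,c)\,z_{-t}(c)+\sum_{b,t}E_t(a,b)\,w_{-t}(b),$$

where the absolute sums of the two coefficient families are at most $1$ and $\gamma$, respectively.

Doing this for every $a$ defines $\boldsymbol\Lambda,\mathbf E\in\mathcal A$ with $\|\boldsymbol\Lambda\|\le1$, $\|\mathbf E\|\le\gamma$, and

$$(\mathbf Fw)_0=\big(\boldsymbol\Lambda(\mathbf Gw+\mathbf Hv)+\mathbf Ew\big)_0$$

for all finitely supported $w,v$. Applying this to unit impulses at every time and channel gives $\boldsymbol\Lambda\mathbf H=0$ and $\mathbf F=\boldsymbol\Lambda\mathbf G+\mathbf E$. ∎

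### B. Proof of Theorem 1

Suppose that conditions 1 and 2 hold. The pointwise pseudoinverse $\hat{\mathbf F}^\dagger=(\hat{\mathbf F}^*\hat{\mathbf F})^{-1}\hat{\mathbf F}^*$ is real rational without poles on the unit circle, so it is bounded on $\ell_q$. Hence there is $c>0$ with $J_q(\hat{\mathbf F}w)\ge c$ whenever $\|w\|_q=1$. Condition 2 gives $J_q(\mathbf F(\mathbf Q)w)\le\beta J_q(\hat{\mathbf F}w)$ for some $\beta<1$. Therefore $\operatorname{SpReg}_q(\mathbf Q)\le-(1-\beta)c<0$.

Conversely, suppose that $\operatorname{SpReg}_q(\mathbf Q)=-\varepsilon<0$, and write $\mathbf F=\mathbf F(\mathbf Q)$.

**Case 1: $q=2$.** By (2), $\mathbf F^*\mathbf F+\varepsilon I\preceq\hat{\mathbf F}^*\hat{\mathbf F}$ on the unit circle. This gives condition 1, and also

$$\mathbf F^*\mathbf F\preceq\beta\,\hat{\mathbf F}^*\hat{\mathbf F},\qquad\beta=1-\varepsilon/\|\hat{\mathbf F}\|_{(2)}^2\in[0,1).$$

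The system $\boldsymbol\Lambda=\mathbf F\hat{\mathbf F}^\dagger$ belongs to $\mathcal A$ and satisfies $\boldsymbol\Lambda\hat{\mathbf F}=\mathbf F$. Since $\hat{\mathbf F}\hat{\mathbf F}^\dagger$ is an orthogonal projection at each frequency, $\boldsymbol\Lambda^*\boldsymbol\Lambda\preceq\beta I$. This is condition 2.

**Case 2: $q=\infty$.** By homogeneity and time invariance, every finitely supported $w$ on $\mathbb Z$ satisfies

$$\|\mathbf Fw\|_\infty+\varepsilon\|w\|_\infty\le\|\hat{\mathbf F}w\|_\infty.\tag{14}$$

Suppose that $\hat{\mathbf F}(e^{j\omega})v=0$ for some $v\ne0$, scaled so that $\operatorname{Re}v\ne0$. Let

$$w_t=\max\{0,1-|t|/T\}\operatorname{Re}(ve^{j\omega t}).$$

The sinusoid is annihilated by $\hat{\mathbf F}$, the envelope is $1/T$-Lipschitz, and $\hat F_t$ decays exponentially. Hence $\|\hat{\mathbf F}w\|_\infty=O(1/T)$, whereas $\|w\|_\infty\ge\|\operatorname{Re}v\|_\infty$. This contradicts (14) for large $T$, and condition 1 follows.

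Inequality (14) also gives $\|\mathbf Fw\|_\infty\le\beta\|\hat{\mathbf F}w\|_\infty$ with $\beta=1-\varepsilon/\|\hat{\mathbf F}\|\in[0,1)$. Lemma 1 with $\mathbf G=\beta\hat{\mathbf F}$ and $\mathbf H=0$ yields $\mathbf F=\beta\boldsymbol\Lambda'\hat{\mathbf F}$ for some $\|\boldsymbol\Lambda'\|\le1$. Take $\boldsymbol\Lambda=\beta\boldsymbol\Lambda'$. ∎

### C. Proof of Lemma 2

The first two bounds follow from $0\le\varphi\le1$ and $1-\varphi(s)\le s/r$.

The entry $(a,c,t)$ of $\mathcal T(\mathbf Y\mathbf X)-\mathbf Y\,\mathcal T\mathbf X$ is

$$\sum_{b,s}\big[\varphi(\rho(a,c,t))-\varphi(\rho(b,c,t-s))\big]\,Y_s(a,b)\,X_{t-s}(b,c).$$

By the triangle inequality, $|\rho(a,c,t)-\rho(b,c,t-s)|\le\rho(a,b,s)$. Since $\varphi$ is $1/r$-Lipschitz, the bracket has modulus at most $\rho(a,b,s)/r$. Summing absolute values over $(c,t)$ and then over $(b,s)$ gives the bound $\mu(\mathbf Y)\|\mathbf X\|/r$.

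Similarly, the entry $(a,c,t)$ of $\mathcal T(\mathbf X\mathbf Y)-(\mathcal T\mathbf X)\mathbf Y$ is

$$\sum_{b,s}\big[\varphi(\rho(a,c,t))-\varphi(\rho(a,b,s))\big]\,X_s(a,b)\,Y_{t-s}(b,c).$$

Here the bracket has modulus at most $\rho(b,c,t-s)/r$, and the same summation gives $\|\mathbf X\|\mu(\mathbf Y)/r$. ∎

### D. Proof of Theorem 4

**Part (a).** Consider a 3-SAT formula with $n$ variables and $m$ clauses. Let $p_1,\dots,p_n$ be the first $n$ primes, let $\Pi$ be their product, and put $\eta=1/\Pi$. An integer $t\ge0$ encodes the assignment in which variable $k$ is true exactly when $p_k$ divides $t$. By the Chinese remainder theorem, every assignment is encoded by some $t<\Pi$.

Let $\sigma_c(t)=1$ if this assignment satisfies clause $c$, and $\sigma_c(t)=0$ otherwise. The sequence $\sigma_c$ has period $\tau_c\le p_n^3$, the product of the primes associated with the clause. Define

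$$\mathbf s_c=\sum_{t=0}^{\tau_c-1}\sigma_c(t)\zeta^t,\qquad n_c=\|\mathbf s_c\|\in[1,\Pi].$$

We use the plant (11) with $\mathbf X=(\mathbf X_0,\dots,\mathbf X_m)^\top$. The rows of $\mathbf f+\mathbf T\mathbf X$ and the entries of $b$ are

$$\begin{aligned}\mathbf R_0&=\mathbf X_0,&b_0&=1-\eta,\\ \mathbf R_c&=\eta\,\mathbf s_c-\mathbf X_0-(1-\zeta^{\tau_c})\mathbf X_c,\qquad&b_c&=1-\eta(n_c-1),\qquad c=1,\dots,m.\end{aligned}$$

These data satisfy $\|\mathbf f\|\le1$ and $b_i\in[0,1]$. Their size, and the constant $C$ for $\kappa=2$, are polynomial in $n$ and $m$.

Suppose that $t^*<\Pi$ encodes a satisfying assignment, and let $t_c=t^*\bmod\tau_c$. Choose

$$\mathbf X_0=\eta\,\zeta^{t^*},\qquad\mathbf X_c=\eta\,\frac{\zeta^{t_c}-\zeta^{t^*}}{1-\zeta^{\tau_c}}.$$

Each $\mathbf X_c$ is a polynomial with at most $\Pi$ nonzero coefficients, all equal to $\eta$. So $\|\mathbf X\|\le1$. Moreover, $\mathbf R_c=\eta(\mathbf s_c-\zeta^{t_c})$ has norm $\eta(n_c-1)$, because $\sigma_c(t_c)=1$. By (12), the regret is zero.

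Suppose now that the formula is unsatisfiable, so that $0\le\sum_c\sigma_c(t)\le m-1$ for all $t$. Let $\mathbf X$ be any stable parameter and let $\lambda$ be its regret. By (12),

$$\|\mathbf X_0\|\le\eta+\lambda,\qquad\|\mathbf R_c\|\le\eta(n_c-1)+\lambda.$$

Pair the impulse response of $\mathbf R_c$ with $\sigma_c$. The term $(1-\zeta^{\tau_c})\mathbf X_c$ contributes nothing, by periodicity and absolute summability. Hence

$$\|\mathbf R_c\|\ge\eta n_c-\sum_{t\ge0}\sigma_c(t)X_{0,t}.$$

Summing over $c$ gives

$$\sum_c\big(\eta(n_c-1)+\lambda\big)\ge\eta\sum_cn_c-(m-1)(\eta+\lambda),$$

that is, $\lambda\ge\eta/(2m-1)$.

Thus $\gamma_\infty^\star=0$ for satisfiable formulas, and $\gamma_\infty^\star\ge1/((2m-1)\Pi)$ otherwise. Since $\log\Pi=O(n\log n)$, both claims follow. Section IV-B verified Assumption 2, the optimality of the oracle, and $\gamma(2)=\gamma_\infty^\star$.

**Part (b).** Let $F_0,G_0$ be integer matrices of the same size, and let $K\ge\max\{1,\|G_0\|_{(q)}\}$ be an integer. Use the two graphs of Section IV, with vector-valued $y=w$, an unmeasured scalar $w'$, no input at node 1, and

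$$z^{[1]}=\big(\zeta^2F_0w+\zeta u^{[2]},\ Kw'\big).$$

The only admissible parameter is zero. The oracle $u^{[2]}=\zeta(G_0-F_0)w$ produces the output $(\zeta^2G_0w,Kw')$. Its gain on $\ell_q$ is $K$, which is optimal. The contributions of $w'$ cancel in the regret, so

$$\gamma_q^\star=\sup_{\|w\|_q\le1}\big[\|F_0w\|_q^q-\|G_0w\|_q^q\big].\tag{15}$$

*Case $q>1$.* Take $G_0=0$ and $K=1$, so that $\gamma_q^\star=\|F_0\|_{(q)}^q$. Hendrickx and Olshevsky [18] proved the following for rational $q\in(1,\infty)\setminus\{2\}$: unless P = NP, the induced $q$-norm of a matrix with entries in $\{-1,0,1\}$ cannot be computed to relative error $\varepsilon$ in time polynomial in its dimensions and $1/\varepsilon$. A nonzero matrix of this kind has norm at least one. An additive approximation of (15) would therefore give such a relative approximation.

*Case $q=1$.* The problem is now a form of zonotope containment [19], and we give a direct reduction from MAX-CUT. Let $D$ be the signed edge–vertex incidence matrix of a simple graph on $n$ vertices, and let $1\le k\le n^2$. Write a sample of $w$ as $(s,\xi)\in\mathbb R\times\mathbb R^n$. Choose $F_0,G_0$, padded with zero rows, so that

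$$\begin{aligned}\|F_0(s,\xi)\|_1&=\|D\xi\|_1+(2n^2-2k+2)|s|,\\ \|G_0(s,\xi)\|_1&=n\sum_i\big(|s+\xi_i|+|s-\xi_i|\big)=2n^2|s|+2n\Delta,\end{aligned}$$

where $\Delta=\sum_i\max\{0,|\xi_i|-|s|\}$. We can take $K=2n^2$.

Suppose that every cut has fewer than $k$ edges. Clip the entries of $\xi$ to $[-|s|,|s|]$ to obtain $\xi'$. A convex function on a cube is maximized at a vertex, so $\|D\xi'\|_1\le2(k-1)|s|$. Every degree is at most $n$, so $\|D\xi\|_1\le\|D\xi'\|_1+n\Delta$. Hence $\|F_0(s,\xi)\|_1\le\|G_0(s,\xi)\|_1$ for every sample, and $\gamma_1^\star=0$.

If some cut has at least $k$ edges, take $s=1$ and let $\xi\in\{\pm1\}^n$ describe it. This sample has norm $n+1$, and the two costs differ by at least $2$. Thus $\gamma_1^\star\ge2/(n+1)$. Any accuracy $\varepsilon<1/(n+1)$ separates the two cases. ∎
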